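\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\title{Hidden Class Attributes in Zero-Shot Learning:\\ The Number of Classes and Environments Needed for Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero-shot verifier is trained on one sample of classes and used on others, which may come from a subpopulation defined by an attribute that nobody recorded. We determine how many training classes it takes to learn a representation that is optimal against all such attributes at once. For $2^d$ candidate representations, prevalence $\rho$ and excess loss $\varepsilon\ge\rho^{O(1)}$, the minimax number is $\Theta\big((d+\log^2(1/\rho))/(\rho\varepsilon^2)\big)$. The upper bound covers every bounded loss on a fixed number of classes, including the AUC. The first term is needed even when the attribute is observed, so the second is the price of not knowing it. We also show that balancing performance over independently sampled environments takes $\rho^{-\Theta(\log(1/\rho))}$ environments in the worst case, and that no choice of penalty avoids this. As a by-product, we obtain a fully tolerant tester for large independent sets in graphs, with optimal sample size in the same range.
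\end{abstract}

\section{Introduction}

Open-world systems, such as face and speaker verifiers, are evaluated on classes that they never saw in training. The training classes are therefore themselves a sample, and the classes met in deployment need not follow the same distribution.

Slavutsky and Benjamini \cite{SB} posed this problem for shifts caused by an \emph{unknown} attribute of the classes. They proposed drawing small random subsets of the training classes, called synthetic environments, and penalizing the variance of the AUC across them. For a minority of prevalence $\rho$ they draw $O(\rho^{-2})$ environments, so that one of them is likely to contain a minority pair. Their evidence for robustness is empirical. Two questions remain: how much data does robustness to an unknown attribute require, and can random environments guarantee it?

For a loss that depends on a single observation, the worst subpopulation consists of the observations with the largest losses. Verification is different, since an error involves several classes. A bad subpopulation is a set of classes that are confused \emph{with each other}, and none of its members need look unusual on its own. The worst-case loss is thus the value of a non-concave problem of densest-subgraph type, in which the relevant pairs form only a $\rho^2$ fraction of all pairs.

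In this paper we first construct a model in which hiding the attribute has a provable cost (\S\ref{sec:model}). We then show that training on the worst synthetic environment pays no more than this cost (\S\ref{sec:approach}). Together, these results give the minimax number of training classes,
\begin{equation}\label{eq:headline}
N^*\asymp\frac{d+\log^2(1/\rho)}{\rho\,\varepsilon^2}\qquad\text{for }\varepsilon\ge\rho^{O(1)}.
\end{equation}
For smaller $\varepsilon$, our bounds differ by at most a logarithmic factor, and only in the second term. Finally, we show that with independent random environments a quasi-polynomial number of environments is necessary, and that this number suffices when a sufficiently robust representation exists (\S\ref{sec:random}).

\subsection{Problem Setup}

The training classes $c_1,\dots,c_N$ are drawn independently from an unknown distribution $P$ on a standard Borel space $\cC$. We choose a representation from a family $\cG$ with $|\cG|\le2^d$, where $d\ge1$ is an integer. For a network, $d$ can be the number of bits in its weights. Each $g\in\cG$ has a symmetric measurable loss $\ell_g:\cC^r\to[0,1]$ of order $r\ge2$, and its loss under a class distribution $Q$ is
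\[
L_g(Q)=\int\ell_g\,dQ^{\otimes r}.
\]
Here $\ell_g$ is averaged over the data points within each class. Finitely many points per class are treated in \S\ref{sec:classes}. Bounded contrastive and triplet losses have order $2$. The loss $1-\mathrm{AUC}$ has order $3$: one class supplies a positive pair and two others supply a negative pair, with ties counted as one half.

As in \cite{SB}, the training and test distributions are mixtures $P=\int P_{C|A}\,dP_A$ and $Q=\int P_{C|A}\,dQ_A$ over an unknown attribute $A$. If every value of $A$ has training prevalence at least $\rho\in(0,\frac12]$, then $Q\le P/\rho$. Conversely, any distribution $Q\le P/\rho$ is a component of a binary mixture $P=\rho Q+(1-\rho)Q'$. The worst loss over all such attributes and all their shifts is therefore exactly
\begin{equation}
R_\rho(g)=\sup_{Q\le P/\rho}L_g(Q).
\end{equation}
Our goal is to return $\hat g$ with
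\begin{equation}\label{eq:goal}
R_\rho(\hat g)\le\min_{g\in\cG}R_\rho(g)+\varepsilon .
\end{equation}
Let $N^*=N^*_r(d,\rho,\varepsilon)$ be the least $N$ such that every such family has a learner that achieves \eqref{eq:goal} with probability at least $0.99$ under every $P$.

An \emph{environment} $S$ is a collection of at least $r$ sampled classes. Its loss $L_g(S)$ is the average of $\ell_g$ over its $r$-element subcollections. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a subscript indicates otherwise.

\section{Background on Worst-Case Subpopulations and Subgraph Sampling}

\paragraph{Environment balancing} combines the losses of several environments into one objective, for example through their variance \cite{Krueger} or an upper quantile \cite{Eastwood}. The construction of environments from random subsets of classes is due to \cite{SB}.

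\paragraph{Worst-case subpopulation learning} has been studied extensively for losses of one observation \cite{Hashimoto,DN,Levy}. There the robust loss is the conditional value at risk \cite{RU},
\begin{equation}\label{eq:cvar}
\Gamma_P(f):=\max_{Q\le P/\rho}\E_Qf=\min_{u\in\mathbb R}\Big\{u+\frac1\rho\,\E_P(f-u)_+\Big\}.
\end{equation}
Applying \eqref{eq:cvar} to tuples at level $\rho^r$ does not compute $R_\rho$, because it allows shifts that no class distribution produces. If confusions are scattered at random over a $\rho^2$ fraction of the pairs in a large population, this relaxation is close to $1$, while $R_\rho$ is close to $\rho^2$.

\paragraph{Sampling dense optimization problems} asks how many random vertices are needed to estimate an optimum such as Max-Cut. The bounds of order $\varepsilon^{-4}$ \cite{AFKK,MS} were recently improved to $\varepsilon^{-2}$, both for Max-Cut \cite{BK,He} and for dense constraint satisfaction \cite{BW}. These bounds measure error relative to the whole population. Used as stated for a subpopulation of mass $\rho$, they need accuracy $\varepsilon\rho^r$, and hence $\rho^{-2r}\varepsilon^{-2}$ samples. For the AUC this is $\rho^{-6}\varepsilon^{-2}$.

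\paragraph{Testing for large independent sets} \cite{GGR} is the closest problem in which the dependence on $\rho$ has been studied. Blais and Seth \cite{BS} showed that $\widetilde O(\rho^3/\gamma^2)$ vertices distinguish a graph with an independent set of size $\rho|V|$ from one in which all sets of that size span at least $\gamma|V|^2$ edges. A lower bound $\Omega(\rho^3/\gamma^2)$ was given in \cite{FLS}. Seth \cite{Seth} allowed $\gamma|V|^2/\mathrm{polylog}(1/\gamma)$ edges in the first case, and left full tolerance open. The general tester of \cite{FR} is fully tolerant, but needs a much larger sample. Learning requires full tolerance, since we must compare representations whose robust losses are arbitrary.

\section{An Algebraic Model of Hidden Attributes}\label{sec:model}

In this section we describe a population with very many potentially harmful attributes. Each is slightly too rare to count, and the learner must decide whether one of them has crossed the prevalence $\rho$.

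Let $\varepsilon\le1/100$, $p=\lfloor\log_2(1/\rho)\rfloor$ and $q=2^p$. The class types are the elements of $X=\mathbb F_2^p\times\mathbb F_2^p$, together with one extra type $*$. A verifier $g$ confuses two classes according to
\[
\ell_g\big((u,v),(u',v')\big)=\mathbf 1\{u\cdot v'+u'\cdot v=0\},\qquad \ell_g(*,\cdot)=0.
\]
For every symmetric matrix $M\in\mathbb F_2^{p\times p}$, all pairs in $X_M=\{(u,Mu):u\in\mathbb F_2^p\}$ are confused. Let $U$ and $U_M$ be uniform on $X$ and $X_M$, and define
\[
P_0=(1-w)\delta_*+wU,\qquad P_M=P_0+\theta(U_M-U),\qquad w=(1-8\varepsilon)q\rho,\quad\theta=16\varepsilon\rho .
\]
These are probability distributions, since $\theta\le w\le1$.

\begin{proposition}\label{prop:model}
We have $R_\rho(g)\le1-4\varepsilon$ under $P_0$, and $R_\rho(g)=1$ under every $P_M$. However, if $N\le c\log^2(1/\rho)/(\rho\varepsilon^2)$ and $M$ is a uniformly random symmetric matrix, then the total variation distance between $P_0^{\otimes N}$ and $\E_MP_M^{\otimes N}$ is at most $0.1$.
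\end{proposition}

The proof is in Appendix \ref{app:model}. The factor $\log^2(1/\rho)$ is, up to a constant, the logarithm of the number of matrices $M$. A general population has infinitely many subpopulations, so one might expect other losses to cost far more. The next section shows that they do not.

\section{Proposed Approach}\label{sec:approach}

\subsection{The Worst Synthetic Environment}

We keep the idea of forming environments from the training classes. We match their size to the prevalence that we wish to protect, and score each representation by its worst environment.

\begin{algorithm}[h]
\caption{Worst-Environment Training}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} classes $c_1,\dots,c_N$, family $\cG$, prevalence $\rho$
\STATE Set $k=\lceil\rho N\rceil$.
\STATE For each $g\in\cG$, let $\widehat R(g)$ be the maximum of $L_g(S)$ over all environments $S$ of $k$ training classes.
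\STATE {\bfseries Return:} $\hat g\in\arg\min_{g}\widehat R(g)$
\end{algorithmic}
\end{algorithm}

The maximum ranges over $\binom Nk$ environments, and a union bound over them gives an error that does not vanish. Nevertheless, $\widehat R$ is almost as accurate as an average of $\rho N$ observations.

\begin{theorem}\label{thm:worst}
Let $\rho N\ge r$ and $x\ge1$. For every $P$ and every fixed $g$:
\begin{enumerate}
\item[(i)] With probability at least $1-2e^{-x}$, $\ \widehat R(g)\ge R_\rho(g)-4r\sqrt{x/(\rho N)}$.
\item[(ii)] With probability at least $1-3e^{-x}$,
\[
\widehat R(g)\le R_\rho(g)+Cr\sqrt{\frac{r\log(3/\rho)\log(5N)+x}{\rho N}} .
\]
\item[(iii)] $\E\big(\widehat R(g)-R_\rho(g)\big)_+\le Cr\sqrt{r\log(3/\rho)/(\rho^2N)}$.
\end{enumerate}
\end{theorem}

Part (ii) is the main estimate, and is proved in Appendix \ref{app:worst}. A minimax argument matches each environment with a genuine subpopulation. This reduces the problem to the uniform convergence of \eqref{eq:cvar} over a convex family of functions. The usual contraction principle then gives only (iii), since it ignores the fact that $(f-u)_+$ vanishes on most classes. We replace it with an inequality that depends on the number of nonzero terms (Lemma \ref{lem:sparse}).

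\subsection{How Many Classes Are Needed?}\label{sec:classes}

\begin{theorem}\label{thm:main}
Let $r\ge2$, $d\ge1$, $0<\rho\le1/2$ and $0<\varepsilon\le1/100$. Put $\Lambda=\min\{\log\frac1{\rho\varepsilon},\frac1\rho\}$. Then
\[
c\,\frac{d+\log^2(1/\rho)}{\rho\varepsilon^2}\;\le\;N^*_r(d,\rho,\varepsilon)\;\le\;C_r\,\frac{d+\Lambda\log(1/\rho)}{\rho\varepsilon^2},
\]
and Algorithm \ref{alg} attains the upper bound. The lower bound $cd/(\rho\varepsilon^2)$ holds even if the attribute is observed.
\end{theorem}

The two sides agree up to constants if $\varepsilon\ge\rho^{O(1)}$, if $\rho$ is bounded below, or if $d\ge\log(1/\rho)\log(1/\varepsilon)$. In particular, once $d\ge\Lambda\log(1/\rho)$, protection against \emph{every} attribute takes only a constant factor more classes than protection against one known attribute. The order $r$ of the loss affects only the constant.

The result extends to finitely many data points per class. Suppose that $\ell_g$ is the mean of a symmetric $[0,1]$-valued function of one independent batch from each of its $r$ classes. For the losses above, a batch is a pair of points. Given $m$ independent batches per class, estimate $\ell_g$ by evaluating this function on the $j$-th batches and averaging over $j\le m$. Algorithm \ref{alg} then achieves \eqref{eq:goal} with $\varepsilon$ replaced by
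\begin{equation}\label{eq:finite}
\varepsilon+\sqrt{r\log(1/\rho)/(2m)}.
\end{equation}

Applied to a single graph, our bounds give the following.

\begin{corollary}\label{cor:graph}
Let $\rho\le1/2$ and $0<\gamma\le\rho^2/100$, with $\rho|V|$ an integer. The least number of edges spanned by $\rho|V|$ vertices of a graph can be estimated within $\gamma|V|^2$, with probability $0.99$, from the subgraph induced on
\[
O\big(\rho^3\gamma^{-2}\log(1/\rho)\log(1/\gamma)\big)
\]
random vertices. For large $|V|$, $\Omega(\rho^3\gamma^{-2}\log^2(1/\rho))$ random vertices are necessary even to distinguish the value $0$ from values of at least $\gamma|V|^2$ with probability $2/3$.
\end{corollary}

Thus, for $\gamma\ge\rho^{O(1)}$, ordinary and fully tolerant testing both have sample complexity $\Theta(\rho^3\gamma^{-2}\log^2(1/\rho))$. The results of this subsection are proved in Appendix \ref{app:consequences}.

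\subsection{Can Random Environments Replace the Worst One?}\label{sec:random}

A \emph{balancing rule} draws $n$ independent environments $S_l\sim P^{\otimes k_l}$ of prescribed sizes. It then selects a representation as an arbitrary, possibly randomized, function of the table $(L_g(S_l))_{g,l}$. This models the sampling scheme of \cite{SB} with an unlimited supply of classes and exact environment losses. It includes variance penalties of any strength, maxima and quantiles.

\begin{theorem}\label{thm:random}
\emph{(a)} Fix $\delta\in(0,1/10)$, and let $\rho$ be sufficiently small in terms of $\delta$. For any $\rho'\in(0,\rho]$ and any $k_{\max}$, there are verifiers $g_1,g_2$ and class distributions $P^{(1)},P^{(2)}$ such that, for the loss $1-\mathrm{AUC}$,
\[
R_{\rho'}(g_i)\le2\delta\quad\text{and}\quad R_\rho(g_{3-i})\ge\tfrac12\qquad\text{under }P^{(i)},\ i=1,2.
\]
Every balancing rule with sizes at most $k_{\max}$ and $n\le\rho^{-c_\delta\log(1/\rho)}$ selects the worse verifier with probability at least $0.49$ under one of the two distributions.

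\emph{(b)} Let $\rho\le1/2$, $\varepsilon\in(0,1)$ and $\rho'=\rho^{25r/\varepsilon}$. There is a balancing rule with environments of size $k=\lceil Cr^2\varepsilon^{-2}\log(1/\rho)\rceil$ and $n=\lceil Cd\rho^{-k}\rceil$ that, with probability at least $0.99$, returns $\hat g$ with $R_\rho(\hat g)\le\min_gR_{\rho'}(g)+\varepsilon$.
\end{theorem}

In part (a), one verifier is accurate even on extremely rare subpopulations, while the other is no better than chance on a minority of prevalence $\rho$. By (b), telling such verifiers apart takes $\rho^{-\Theta(\log(1/\rho))}$ environments. Seeing a minority pair in some environment is therefore not enough for a worst-case guarantee. The proof is in Appendix \ref{app:random}.

\section{Discussion}

Robustness to an unknown class attribute is statistically inexpensive. The number of classes is nearly linear in $1/\rho$, although the tuples that matter have prevalence $\rho^r$. The cost of hiding the attribute is additive and does not grow with the size of the model. The difficulty lies in finding the harmful subpopulation, and the losses of independent random environments reveal very little about it.

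Several limitations remain. Algorithm \ref{alg} uses exhaustive search, and we make no claim of computational efficiency. When $d$ is small and $\varepsilon$ is below every fixed power of $\rho$, a factor $\Lambda/\log(1/\rho)$ separates our bounds. Theorem \ref{thm:random}(a) does not cover rules that adapt environments to the representation, exploit overlaps between environments, or inspect individual pairs. It is also a worst-case statement, and does not conflict with the empirical gains in \cite{SB}. It suggests that environments should be built around classes that the current representation confuses.

\appendix

\section{Analysis of the Algebraic Model (Proof of Proposition \ref{prop:model})}\label{app:model}

The matrix $H=\big((-1)^{u\cdot v'+u'\cdot v}\big)$, indexed by $X$, satisfies $H^2=q^2I$. If $Q\le P_0/\rho$, its restriction $Q_X$ to $X$ has entries at most $w/(q^2\rho)$. Therefore
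\[
L_g(Q)\le\tfrac12+\tfrac12Q_X^\top HQ_X\le\tfrac12+\tfrac q2\|Q_X\|_2^2\le\tfrac12+\frac{w}{2q\rho}=1-4\varepsilon .
\]
On the other hand, $P_M$ is uniform on $X_M$, and $P_M(X_M)=w/q+\theta(1-1/q)\ge\rho$. Hence $U_M\le P_M/\rho$, while $L_g(U_M)=1$.

For the last claim we use the second-moment method for mixtures \cite{IS}. Let $M,M'$ be independent, and let $J=\dim\ker(M-M')$, so that $|X_M\cap X_{M'}|=2^J$. Then
\[
\sum_y\frac{P_M(y)P_{M'}(y)}{P_0(y)}=1+\frac{\theta^2}{w}(2^J-1),\qquad\frac{\theta^2}w\le\frac{300\,\varepsilon^2\rho}{q}.
\]
With $a=300\varepsilon^2\rho N$, the $\chi^2$ divergence of $\E_MP_M^{\otimes N}$ from $P_0^{\otimes N}$ is thus at most $\E\exp(a2^{J-p})-1$.

There are at most $4\cdot2^{j(p-j)}$ subspaces of dimension $j$ in $\mathbb F_2^p$. A uniform symmetric matrix vanishes on a given one with probability $2^{-jp+j(j-1)/2}$. Hence $\Pr(J\ge j)\le4\cdot2^{-j(j+1)/2}$. Splitting at $J=p/2$ gives
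\[
\chi^2\le\big(e^{a2^{-p/2}}-1\big)+4\cdot2^{-p^2/8}(e^a-1).
\]
Since $\log(1/\rho)\le2p$, the assumption on $N$ gives $a\le1200cp^2$. Both terms then tend to zero as $c\to0$, uniformly in $p\ge1$. The total variation distance is at most $\frac12\sqrt{\chi^2}$. \qed

\section{Analysis of the Worst Environment (Proof of Theorem \ref{thm:worst})}\label{app:worst}

\subsection{A Contraction Inequality for Sparse Positive Parts}

\begin{lemma}\label{lem:sparse}
Let $\pi_0$ be a distribution on a finite set $\mathcal Y$, and let $\phi_1,\dots,\phi_N:\mathcal Y\to[-1,1]$, where $N\ge2$. Write $f_i(\pi)=\E_\pi\phi_i$ and $s(\pi)=|\{i:f_i(\pi)>0\}|$. Let $K\ge1$ and $x\ge0$, and let $\xi_1,\dots,\xi_N$ be independent uniform signs. With probability at least $1-e^{-x}$, every $\pi$ with $\KL(\pi\|\pi_0)\le K$ satisfies
\[
\sum_{i=1}^N\xi_if_i(\pi)_+\le18\sqrt{s(\pi)\big(K\log(5N)+x\big)} .
\]
\end{lemma}

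The first step below describes a function by the mistakes of a multiplicative-weights learner, as in Zhang's covering bounds \cite{Zhang}. Chaining over such covers, as in \cite{SST}, loses further logarithms. We avoid them by sharing one entropy budget across all scales, and by treating the coordinates of all scales with one concave potential.

\begin{proof}
We may assume that $\pi_0$ has full support. Let $\gamma_j=2^{-j}$.

\emph{Step 1: describing $\pi$.} Fix $\pi$ with $\KL(\pi\|\pi_0)\le K$, and start from $\hat\pi=\pi_0$. In stage $j=1,2,\dots$, repeat the following update as long as some $i$ has $|f_i(\pi)-f_i(\hat\pi)|>\gamma_j$. Take the least such $i$, let $\sigma$ be the sign of $f_i(\pi)-f_i(\hat\pi)$, and replace $\hat\pi$ by the distribution proportional to $\hat\pi e^{\sigma\gamma_j\phi_i}$. By Hoeffding's lemma, this changes $\KL(\pi\|\hat\pi)$ by
\[
-\sigma\gamma_jf_i(\pi)+\log\E_{\hat\pi}e^{\sigma\gamma_j\phi_i}\le-\gamma_j|f_i(\pi)-f_i(\hat\pi)|+\gamma_j^2/2\le-\gamma_j^2/2 .
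\]
If stage $j$ makes $T_j$ updates, it follows that $\sum_jT_j\gamma_j^2\le2K$.

The \emph{transcript} $z_j$ lists the signed indices used in the first $j$ stages, with a marker at the end of each stage. It is a word of length $|z_j|=\sum_{l\le j}(T_l+1)$ over $2N+1$ symbols, and
\begin{equation}\label{eq:budget}
\sum_{j\ge1}\gamma_j^2|z_j|=\frac43\sum_{l\ge1}\gamma_l^2(T_l+1)\le4K .
\end{equation}
It determines the distribution $\hat\pi_j$ at the end of stage $j$. Hence it also determines the disjoint sets $A_1,\dots,A_j$ defined by
\[
A_j=\{i:f_i(\hat\pi_j)>\gamma_j\}\setminus(A_1\cup\dots\cup A_{j-1}).
\]
For $i\in A_j$ we have $0<f_i(\pi)\le4\gamma_j$. The upper bound is trivial for $j=1$, and for $j\ge2$ it follows from $f_i(\hat\pi_{j-1})\le\gamma_{j-1}$. Moreover, any $i$ with $f_i(\pi)>2\gamma_j$ lies in $A_1\cup\dots\cup A_j$. Thus, for large $j$, these sets partition the positive coordinates of $\pi$. None of this depends on the signs $\xi_i$.

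\emph{Step 2: a potential.} Let $z$ be any transcript of $j$ stages. Let $\mathcal K(z)$ be the set of distributions $\pi'$ with $0\le f_i(\pi')\le4\gamma_l$ for all $l\le j$ and $i\in A_l$. This set is convex and compact, and contains every $\pi$ with transcript $z$. For $\eta>0$ define
\[
\Phi_\eta(z)=\max_{\pi'\in\mathcal K(z)}\Big\{\sum_{i\in A_1\cup\dots\cup A_j}\xi_if_i(\pi')-\frac1\eta\KL(\pi'\|\pi_0)\Big\}.
\]
The empty transcript has no constraints, and its potential is $0$.

Let $z^-$ consist of the first $j-1$ stages of $z$. Condition on the signs in $A_1\cup\dots\cup A_{j-1}$, and let $\pi^\circ$ be the maximizer for $z^-$. Up to a constant, the objective for $z^-$ equals $-\KL(\pi'\|\nu)/\eta$ for an exponential tilt $\nu$ of $\pi_0$. Csisz\'ar's inequality \cite{Csiszar} states that the minimizer $\pi^\circ$ of $\KL(\cdot\|\nu)$ over a convex set satisfies $\KL(\pi'\|\nu)\ge\KL(\pi'\|\pi^\circ)+\KL(\pi^\circ\|\nu)$ on that set. Since $\mathcal K(z)\subseteq\mathcal K(z^-)$, we get
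\[
\Phi_\eta(z)-\Phi_\eta(z^-)\le F:=\max_{\pi'\in\mathcal K(z)}\Big\{\sum_{i\in A_j}\xi_if_i(\pi')-\frac1\eta\KL(\pi'\|\pi^\circ)\Big\}.
\]
The signs in $A_j$ are independent of $\pi^\circ$. Dropping the constraint and applying Jensen's inequality,
\[
\E F\le\frac1\eta\,\E\log\E_{\pi^\circ}\exp\Big(\eta\sum_{i\in A_j}\xi_i\phi_i\Big)\le\frac{\eta|A_j|}2 .
\]
Because of the constraint, flipping one sign in $A_j$ changes $F$ by at most $8\gamma_j$. By the bounded differences inequality, except with probability $e^{-y}$,
\begin{equation}\label{eq:increment}
\Phi_\eta(z)-\Phi_\eta(z^-)\le\frac{\eta|A_j|}2+\gamma_j\sqrt{32|A_j|\,y}.
\end{equation}

\emph{Step 3: summing over scales.} Apply \eqref{eq:increment} with $y=x+2|z|\log(5N)$ to all transcripts and to all $\eta\in\{\sqrt{2K/s}:s=1,\dots,N\}$. The total failure probability is at most
\[
Ne^{-x}\sum_{m\ge1}(2N+1)^m(5N)^{-2m}\le e^{-x}.
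\]
Suppose that no failure occurs. The claim is trivial if $s(\pi)=0$. Otherwise, take $s=s(\pi)$ and $\eta=\sqrt{2K/s}$, and sum \eqref{eq:increment} along the transcripts of $\pi$. Using $\sum_j|A_j|=s$, the Cauchy--Schwarz inequality and \eqref{eq:budget},
\begin{align*}
\sum_i\xi_if_i(\pi)_+&\le\frac K\eta+\frac{\eta s}2+\sum_j\gamma_j\sqrt{32|A_j|\big(x+2|z_j|\log(5N)\big)}\\
&\le\sqrt{2Ks}+\sqrt{32s\big(x/3+8K\log(5N)\big)} .
\end{align*}
This is at most the claimed bound.
\end{proof}

\subsection{The Upper Deviation}

We now prove parts (ii) and (iii), omitting $g$ from the notation. The loss $\ell$ can be approximated in $L^1(P^{\otimes r})$ by its conditional expectations on products of finite partitions. This changes $R_\rho$ by at most $\rho^{-r}$ times the approximation error, and changes $\widehat R$ in $L^1$ by at most $N^r$ times that error. Our bounds do not depend on the partition, so we may assume that $\cC$ is finite.

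\emph{Step 1: from environments to subpopulations.} Let $P_N$ be the empirical distribution. Let $\Pi$ be the convex set of distributions $\pi$ on $\cC^{r-1}$ with $\pi\le((P+P_N)/\rho)^{\otimes(r-1)}$. Define
\[
f_\pi(\cdot)=\int\ell(\cdot,y)\,d\pi(y),\qquad Z=\max_{\pi\in\Pi}\big\{\Gamma_{P_N}(f_\pi)-\Gamma_P(f_\pi)\big\}.
\]
Let $\mu$ be the empirical distribution of the worst environment. Then $\mu\le P_N/\rho$. Also $\widehat R\le L(\mu)+\binom r2/k$, since $r$ draws from $k$ indices contain a repetition with probability at most $\binom r2/k$. For every $Q\le P/\rho$, the distributions $\pi_j=\mu^{\otimes j}\otimes Q^{\otimes(r-1-j)}$ belong to $\Pi$. By telescoping and the symmetry of $\ell$,
\[
L(\mu)-L(Q)=\sum_{j=0}^{r-1}\big(\E_\mu f_{\pi_j}-\E_Qf_{\pi_j}\big)\le r\max_{\pi\in\Pi}\big(\E_\mu f_\pi-\E_Qf_\pi\big).
\]
The last difference is affine in each of $Q$ and $\pi$. By the minimax theorem,
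\[
\min_{Q\le P/\rho}\max_{\pi\in\Pi}\big(\E_\mu f_\pi-\E_Qf_\pi\big)=\max_{\pi\in\Pi}\big(\E_\mu f_\pi-\Gamma_P(f_\pi)\big)\le Z.
\]
Consequently,
\begin{equation}\label{eq:transfer}
\widehat R\le R_\rho+rZ+r^2/k .
\end{equation}

\emph{Step 2: symmetrization.} The set $\Pi$ depends on the sample, so we enlarge it symmetrically, a standard device for data-dependent families (see \cite{Foster}). Let $c_1',\dots,c_N'$ be an independent sample with empirical distribution $P_N'$, and put $\bar P=(P+P_N+P_N')/3$. Define
\[
\bar\Pi=\big\{\pi:\pi\le(3\bar P/\rho)^{\otimes(r-1)}\big\}\supseteq\Pi,\qquad Z'=\max_{\pi\in\bar\Pi}\big\{\Gamma_{P_N}(f_\pi)-\Gamma_{P_N'}(f_\pi)\big\}.
\]
By \eqref{eq:cvar}, $\Gamma_P(f)$ is concave in $P$. Therefore
\begin{equation}\label{eq:ghost}
Z\le\E[Z'\mid c_1,\dots,c_N].
\end{equation}
For $\pi\in\bar\Pi$ and $u\ge0$, let
\[
\Delta_\pi(u)=\sum_i(f_\pi(c_i)-u)_+-\sum_i(f_\pi(c_i')-u)_+,
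\]
and let $s_\pi(u)$ and $t_\pi(u)$ count the nonzero terms in the first and second sums.

Generate $(c_i,c_i')$ by swapping an independent pair $(a_i,b_i)\sim P^{\otimes2}$ according to a random sign $\xi_i$, and condition on the pairs $(a_i,b_i)$. Then $\bar\Pi$ and $s_\pi+t_\pi$ are fixed, and
\[
\Delta_\pi(u)=\sum_i\xi_i(f_\pi(a_i)-u)_++\sum_i(-\xi_i)(f_\pi(b_i)-u)_+ .
\]
For $u\in[0,1]$, the number $f_\pi(a_i)-u$ is the mean of $\phi_i(y,\beta)=\ell(a_i,y)-\beta$ under $\pi\otimes\mathrm{Bernoulli}(u)$. The KL divergence of this distribution from $\bar P^{\otimes(r-1)}\otimes\mathrm{Bernoulli}(\frac12)$ is at most $K:=r\log(3/\rho)$. Apply Lemma \ref{lem:sparse} to each of the two sums. For any $x\ge0$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:selfnorm}
\Delta_\pi(u)\le\sqrt{B\,(s_\pi(u)+t_\pi(u))}\quad\text{for all }\pi\in\bar\Pi,\ u\ge0,\qquad B=648\big(K\log(5N)+x\big).
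\end{equation}
For $u>1$ both sides vanish.

\emph{Step 3: choosing the threshold.} Assume \eqref{eq:selfnorm}, fix $\pi$, and write $\kappa=\rho N$ and $h=\sqrt{B/\kappa}$. Let $\tau\in[0,1]$ attain the minimum in \eqref{eq:cvar} for $P_N'$ and $f_\pi$. Then $t_\pi(u)\le\kappa$ for $u\ge\tau$.

We claim that $\Delta_\pi(u)\le2\sqrt{\kappa B}$ for some $u\in[\tau,\tau+h]$. Otherwise, at all but finitely many points of this interval,
\[
-\frac{d}{du}\Delta_\pi=s_\pi-t_\pi\ge\frac{\Delta_\pi^2}B-2\kappa\ge\frac{\Delta_\pi^2}{2B}.
\]
Thus $1/\Delta_\pi$ grows at rate at least $1/(2B)$. This gives $\Delta_\pi(\tau+h)\le2B/h=2\sqrt{\kappa B}$, a contradiction.

Use such a $u$ in \eqref{eq:cvar} for $P_N$. The objective in \eqref{eq:cvar} has slope at most $1$, so
\[
\Gamma_{P_N}(f_\pi)\le\Gamma_{P_N'}(f_\pi)+(u-\tau)+\Delta_\pi(u)/\kappa\le\Gamma_{P_N'}(f_\pi)+3h .
\]
Hence $Z'\le3\sqrt{B/\kappa}$ with probability at least $1-2e^{-x}$.

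\emph{Step 4: conclusion.} The function $\psi(z)=\exp\big\{\frac12\big(\kappa z_+^2/5832-K\log(5N)\big)\big\}$ is convex and nondecreasing. Step 3 gives $\Pr(\psi(Z')>t)\le2t^{-2}$ for $t\ge1$. By \eqref{eq:ghost} and Jensen's inequality, $\E\psi(Z)\le\E\psi(Z')\le3$. Markov's inequality and \eqref{eq:transfer} now give (ii), since $r^2/k\le r\sqrt{r/\kappa}$.

For (iii), taking $u=\tau$ shows that $Z'_+\le\kappa^{-1}\sup_{\pi,\,u\in[0,1]}\Delta_\pi(u)$. The contraction principle \cite{LT} states that applying a $1$-Lipschitz function to each coordinate does not increase a Rademacher average. Hence each of the two signed sums in Step 2 has expected supremum at most
\[
\E\sup_{\KL(\pi\|\pi_0)\le K}\sum_i\xi_if_i(\pi)\le\inf_{\eta>0}\Big(\frac K\eta+\frac{\eta N}2\Big)=\sqrt{2KN}.
\]
Together with \eqref{eq:transfer} and \eqref{eq:ghost}, this proves (iii).

\subsection{The Lower Deviation}

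Fix $Q\le P/\rho$. Extend the sample to an infinite sequence, and keep each $c_i$ with probability $\rho\,(dQ/dP)(c_i)$. The kept classes are independent draws from $Q$. Let $S_0$ consist of the first $k$ of them. Hoeffding's inequality for $U$-statistics \cite{Hoeffding} gives $\Pr(L(S_0)<L(Q)-t)\le e^{-2\lfloor k/r\rfloor t^2}$. Thus $L(S_0)\ge L(Q)-\sqrt{rx/k}$, except with probability $e^{-x}$.

By the Chernoff bound, except with probability $e^{-x}$, at most $1+\sqrt{2\rho Nx}$ members of $S_0$ lie outside the training sample. Replace them by unused training classes. Each replacement changes the environment loss by at most $r/k$, so
\[
\widehat R\ge L(Q)-(2+\sqrt2)\,r\sqrt{x/(\rho N)} .
\]
Choosing $Q$ with $L(Q)$ sufficiently close to $R_\rho$ proves (i). \qed

\section{The Number of Classes}\label{app:consequences}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Upper bound.} Let $g^*$ minimize $R_\rho$, and let $N$ be at least the stated upper bound. Apply Theorem \ref{thm:worst}(i) to every $g$ with $x=d+7$. Except with probability $0.002$, all $g$ satisfy $\widehat R(g)\ge R_\rho(g)-\varepsilon/2$.

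Next, $\widehat R(g^*)\le R_\rho(g^*)+\varepsilon/2$ except with probability $0.005$. If $\Lambda=1/\rho$, this follows from (iii) and Markov's inequality. Otherwise it follows from (ii) with $x=7$, because $\log(5N)/N$ is decreasing and the required inequality holds at $N=C_r\Lambda\log(1/\rho)/(\rho\varepsilon^2)$. Since $\widehat R(\hat g)\le\widehat R(g^*)$, we obtain \eqref{eq:goal}.

\emph{Lower bound.} A loss of lower order can be written as a loss of order $r$ by averaging over its possible arguments, without changing $L_g$. It suffices to prove the two terms separately.

For the second term, take the verifier of \S\ref{sec:model} and a competitor with constant loss $1-2\varepsilon$. To satisfy \eqref{eq:goal}, a learner must select the former under $P_0$ and the latter under each $P_M$. Proposition \ref{prop:model} rules this out for $N\le c\log^2(1/\rho)/(\rho\varepsilon^2)$.

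For the first term, let $\cC=\{*\}\cup([d]\times\{0,1\})$ and $\cG=\{0,1\}^d$. Use the order-one loss $\ell_g(j,b)=\mathbf1\{g_j\ne b\}$, with $\ell_g(*)=0$. Let $P=(1-\rho)\delta_*+\rho Q$, where $Q$ is supported on $[d]\times\{0,1\}$. The attribute, whether a class equals $*$, is observed, and $R_\rho(g)$ is the classification error of $g$ under $Q$.

By Markov's inequality, $\lfloor200\rho N\rfloor$ draws from $Q$ suffice to simulate the training sample, except with probability $0.005$. A successful learner thus gives an agnostic classification algorithm with that sample size and failure probability at most $0.015<1/64$. For VC dimension $d$, with excess error and failure probability below $1/64$, such an algorithm needs at least $d/(320\varepsilon^2)$ examples \cite[Theorem 5.2]{AB}. Hence $N\ge cd/(\rho\varepsilon^2)$. \qed

\subsection{Finitely Many Data Points per Class}

Regard a class together with its $m$ batches as a single draw from a distribution $\widetilde P$. Let $\widetilde\ell$ be the estimated loss and $\widetilde R_\rho$ its robust value. Shifting only the class marginal shows that $\widetilde R_\rho\ge R_\rho$.

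Conversely, let $\widetilde Q\le\widetilde P/\rho$ have class marginal $Q$, so that $Q\le P/\rho$. Let $Q^\circ$ have marginal $Q$ and the original conditional law of the batches. By the chain rule, $\KL(\widetilde Q\|Q^\circ)\le\KL(\widetilde Q\|\widetilde P)\le\log(1/\rho)$. Under $(Q^\circ)^{\otimes r}$, Hoeffding's lemma gives $\E e^{t(\widetilde\ell-\ell)}\le e^{t^2/(8m)}$. The variational formula for KL divergence yields
\[
\int(\widetilde\ell-\ell)\,d\widetilde Q^{\otimes r}\le\inf_{t>0}\Big\{\frac{r\log(1/\rho)}t+\frac t{8m}\Big\}=\sqrt{\frac{r\log(1/\rho)}{2m}} .
\]
This also bounds $\widetilde R_\rho-R_\rho$. Applying Theorem \ref{thm:main} to the losses $\widetilde\ell_g$ gives \eqref{eq:finite}.

\subsection{Proof of Corollary \ref{cor:graph}}

Let $P$ be uniform on $V$, and let $\ell(u,v)$ indicate that $uv$ is not an edge, with $\ell(u,u)=1$. The function $L(Q)$ is convex along any direction that moves mass between two vertices. Repeating such moves shows that its maximum over $Q\le P/\rho$ is attained by a uniform distribution on $\rho|V|$ vertices. The least number of edges is therefore $(1-R_\rho)\rho^2|V|^2/2$. The upper bound follows from Theorem \ref{thm:worst}(i) and (ii), at accuracy $2\gamma/\rho^2$.

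For the lower bound, use the model of \S\ref{sec:model} with $\varepsilon=\gamma/\rho^2$. Replace each type by a number of vertices proportional to its probability, rounding upward on $X_M$. Join two vertices when their types have loss $0$, and label the vertices at random. Under $P_M$ there is an independent set of size $\rho|V|$. Under $P_0$ every set of that size spans at least $(2\gamma-o(1))|V|^2$ edges. As $|V|\to\infty$, the types of $N$ sampled vertices approach independent draws from the corresponding distribution, and Proposition \ref{prop:model} applies. \qed

\section{Analysis of Random Environments (Proof of Theorem \ref{thm:random})}\label{app:random}

\subsection{Hiding a Confused Minority}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. The random graph $G(k,W)$ draws $k$ uniform points and joins each pair independently, with probability given by $W$. Its law is determined by the homomorphism densities of the connected graphs with at most $k$ vertices \cite{Lovasz}. The next lemma uses moment matching, in the spirit of lower bounds for distribution testing \cite{RRSS}.

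\begin{lemma}\label{lem:hide}
For every $\delta\in(0,1)$ there is $b>1$ with the following property. For each $D\ge2$ there are graphons $W_0,W_1$ such that $W_0\le\delta$, $W_1=1$ on $I\times I$ for an interval $I$ of length $b^{-D}$, and $G(k,W_0)$ and $G(k,W_1)$ have the same law for all $k\le D$.
\end{lemma}

\begin{proof}
Call a finite integer combination of point masses an \emph{integer measure}. We first show that if $|y_v|\le x^v$ for $1\le v\le D$, then some integer measure $\nu$ on $[0,9^Dx]$ has moments $\int s^vd\nu=y_v$ for these $v$, and total variation at most $2^{D+1}$.

Start with the zero measure. Suppose that the moments of orders $1,\dots,v-1$ are correct, the support lies in $[0,x']$ with $x'=9^{v-1}x$, and the total variation is at most $2^v$. The residual $z=y_v-\int s^vd\nu$ satisfies $|z|\le(3x')^v$. Add
\[
\operatorname{sign}(z)\sum_{j=0}^v(-1)^{v-j}\binom vj\delta_{jt},\qquad t=(|z|/v!)^{1/v}.
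\]
This leaves the lower moments unchanged and corrects the $v$-th. It adds at most $2^v$ to the total variation, and $vt\le e|z|^{1/v}\le9x'$. The claim follows by induction.

Now fix $2\le v\le D$. Put $E=\binom v2$ and $\theta_l=\delta l/E$ for $0\le l\le E$. Lagrange interpolation, evaluated at $1$, gives weights $w_l$ with $\sum_lw_l\theta_l^j=1$ for $0\le j\le E$, and
\[
|w_l|\le\frac{(E/\delta)^E}{l!\,(E-l)!}\le(2e/\delta)^E\le x^v,\qquad x=(2e/\delta)^{D/2}.
\]
Choose an integer measure $\nu_{v,l}$ as above, with $v$-th moment $w_l$ and all other moments of orders $1,\dots,D$ equal to zero. Sum the measures $\nu_{v,l}\otimes\delta_{\theta_l}$ over the at most $D^3$ pairs $(v,l)$. The result is an integer measure $\lambda$ on $[0,\infty)\times[0,\delta]$ with
\[
\int s^v\theta^j\,d\lambda=1\quad\Big(2\le v\le D,\ 1\le j\le\tbinom v2\Big),\qquad1+\int s\,d|\lambda|\le1+2D^318^Dx\le b^D
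\]
for a suitable $b=b(\delta)$.

To a unit atom $(s,\theta)$ associate a diagonal block of length $b^{-D}s$ and value $\theta$. Form $W_0$ from the positive atoms of $\lambda$, and $W_1$ from its negative atoms together with the atom $(1,1)$. In each case the blocks fit disjointly in $[0,1]$, and we set the graphon to zero elsewhere. A connected graph with $v\ge2$ vertices and $j$ edges has density $b^{-Dv}\sum s^v\theta^j$, summed over the blocks. For $v\le D$, this is the same in both graphons.
\end{proof}

\subsection{The Lower Bound}

Take $D=\lfloor\log(1/\rho)/(3\log b)\rfloor$ in Lemma \ref{lem:hide}. Shrink both graphons into $[0,\sqrt\rho]^2$, extend them by zero, and continue to call them $W_0,W_1$. Their samples of size at most $D$ still agree in law, and the interval $I$ now has length at least $\rho^{5/6}>\rho$.

Let $Y_i$ be the edge density of $G(k,W_i)$. Let $\bar u$ be an independent average of $k$ independent uniform variables on $[0,1]$. We claim that for small $\rho$ and \emph{every} $k\ge2$,
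\begin{equation}\label{eq:tv}
\mathrm{TV}\big(Y_0+\delta\bar u,\;Y_1+\delta\bar u\big)\le\exp\big(-c_\delta\log^2(1/\rho)\big).
\end{equation}

\emph{Case $k\le\rho^{-1/4}$.} Condition on which of the points fall in $[0,\sqrt\rho]$. If at most $D$ do, the two graphs have the same law. The remaining event has probability at most $(k\sqrt\rho)^{D+1}\le\rho^{D/4}$.

\emph{Case $k>\rho^{-1/4}$.} Put $m=2\lfloor D/4\rfloor$. A product of at most $m$ edge indicators involves at most $D$ vertices, so $Y_0$ and $Y_1$ have the same first $m$ moments. Their common mean $y$ is at most $\rho$. The edge density is an average, over maximum matchings, of the mean of $\lfloor k/2\rfloor$ independent $\mathrm{Bernoulli}(y)$ variables. By the inequalities of Jensen and Bernstein,
\[
\big(\E|Y_i-y|^m\big)^{1/m}\le Cm\big(\sqrt{y/k}+1/k\big)\le Cm\rho^{1/8}/\sqrt k .
\]

Let $\varphi$ be the density of $\delta\bar u$. Split its $k$ summands into $m$ groups of size at least $\lfloor k/m\rfloor\ge2$. The sum in each group has an absolutely continuous, log-concave density. The height of a log-concave density is at most the reciprocal of its standard deviation, and hence is at most $C\sqrt{km}/\delta$ here. By unimodality, the $L^1$ norm of its derivative is twice its height. Differentiating each convolution factor once gives $\|\varphi^{(m)}\|_1\le(C\sqrt{km}/\delta)^m$.

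The density of $Y_i+\delta\bar u$ is $\E\varphi(\cdot-Y_i)$. Expand it in $L^1$ about $Y_i=y$. The terms of order below $m$ do not depend on $i$, and the remainder has norm at most $\E|Y_i-y|^m\|\varphi^{(m)}\|_1/m!$. The total variation distance is therefore at most $(Cm^{3/2}\rho^{1/8}/\delta)^m\le\rho^{m/10}$ for small $\rho$. This proves \eqref{eq:tv}.

\emph{Constructing the verifiers.} Draw a graph $G_i$ from $G(T,W_i)$ and add a loop at each vertex. As $T\to\infty$, $G_i$ converges in probability to $W_i$ in cut distance, and hence so do the laws of its samples of any fixed size \cite{Lovasz}. For large $T$ we can therefore fix realizations with three properties:
\begin{itemize}
\item $G_1$ has a clique containing at least a $\rho$ fraction of its vertices.
\item Every vertex distribution on $G_0$ with density at most $1/\rho'$ has edge probability at most $2\delta$. Indeed, the excess over $\delta$ is at most $(\rho')^{-2}$ times the cut distance.
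\item For all $k\le k_{\max}$, \eqref{eq:tv} holds for $k$ independent uniform vertices of $G_0$ and of $G_1$, with its right side doubled.
\end{itemize}

Let $\Omega_i$ be the uniform distribution on classes $(v,u)\in V(G_i)\times[0,1]$. A data point of class $(v,u)$ is $(v,u,t)$, with $t$ uniform on $[0,1]$. Define a verifier with distances in $\{0,1\}$ as follows. If $(v,u)=(v',u')$, it rejects exactly when $(t+t')\bmod1<\delta u$. Otherwise, it accepts exactly when $vv'$ is an edge of the disjoint union $G_0\sqcup G_1$.

For binary distances, $1-\mathrm{AUC}$ is the average of the false rejection and false acceptance rates. So is the balanced contrastive loss with margin $1$. The loss of an environment is thus one half of the sum of its edge density and $\delta\bar u$. It follows that $R_{\rho'}\le2\delta$ under $\Omega_0$, and $R_\rho\ge1/2$ under $\Omega_1$.

Finally, give each class and each data point two such components, and let $g_i$ apply the verifier to component $i$. Take $P^{(1)}=\Omega_0\otimes\Omega_1$ and $P^{(2)}=\Omega_1\otimes\Omega_0$. The $2n$ entries of the table are independent, so its two laws are within total variation $4n\exp(-c_\delta\log^2(1/\rho))$. For $n\le\exp(\frac12c_\delta\log^2(1/\rho))$ and small $\rho$, this is below $0.02$. The two error probabilities of any rule then sum to at least $0.98$, which proves (a).

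\subsection{The Upper Bound}

Score each $g$ by the $\lceil n\rho^k/4\rceil$-th largest of its environment losses, and select the smallest score.

For each $g$, choose a nearly optimal $Q\le P/\rho$. Since $P^{\otimes k}\ge\rho^kQ^{\otimes k}$, Hoeffding's inequality shows that $L_g(S)\ge R_\rho(g)-\varepsilon/2$ with probability at least $\rho^k/2$. By the Chernoff bound, every $g$ has score at least $R_\rho(g)-\varepsilon/2$, except with probability $2^de^{-n\rho^k/16}\le0.005$.

Let $g^*$ minimize $R_{\rho'}$, and write $L=L_{g^*}$ and $R=R_{\rho'}(g^*)$. It suffices to prove that
\begin{equation}\label{eq:tail}
\Pr\big(L(S)>R+\varepsilon/2\big)\le\rho^{2k}.
\end{equation}
Indeed, by Markov's inequality the score of $g^*$ then exceeds $R+\varepsilon/2$ with probability at most $4\rho^k\le0.005$.

We use correlation rounding \cite{BRS,RT,JKR}. Suppose that \eqref{eq:tail} fails, and let $\mu$ be the law of $S$ conditioned on the event in it. This law is exchangeable, and $\KL(\mu\|P^{\otimes k})\le k\eta$ with $\eta=2\log(1/\rho)>1$. Under $\mu$, let $Q_t$ be the conditional law of class $t+1$ given the first $t$ classes, and let $a_t=\E\KL(Q_t\|P)$.

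The chain rule gives $\sum_{t<k}a_t\le k\eta$, and exchangeability and convexity show that $a_t$ is nondecreasing. Hence $a_t\le2\eta$ for $t\le k/2$. Among the multiples of $r$, there is therefore a $t\le k/2-r$ with $a_{t+r}-a_t\le8r\eta/k$. The conditional law of the next $r$ classes has expected divergence $\sum_{j<r}(a_{t+j}-a_t)\le8r^2\eta/k$ from $Q_t^{\otimes r}$. Pinsker's inequality gives
\[
\E L(Q_t)\ge\E_\mu L(S)-2r\sqrt{\eta/k}>R+\varepsilon/4 .
\]

On the other hand, any $Q$ gives mass at most $(\KL(Q\|P)+1)/\beta$ to the set $\{dQ/dP>e^\beta\}$. Redistribute this mass according to $P$, taking $\beta=12r\eta/\varepsilon$. The new distribution has density at most $e^\beta+1\le1/\rho'$, and its loss differs from $L(Q)$ by at most $r$ times the mass moved. Therefore
\[
\E L(Q_t)\le R+r(2\eta+1)/\beta\le R+\varepsilon/4,
\]
a contradiction. This proves \eqref{eq:tail}, and hence (b). \qed

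\end{document}
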